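# Relational Reasoning via Deep Sets: Optimal Width and Applications to Linear Attention and MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep sets and set transformers are standard permutation invariant approximators in cooperative Multi-Agent Reinforcement Learning (MARL). Zhang et al. (2022) showed that a ReLU deep set needs width $\Omega(e^{cd}\xi^{-1/4})$ to approximate one self-attention layer on $d$-dimensional inputs with error $\xi$. We determine how far both factors can be improved. For large populations, the optimal width is $d^{(1/2+o(1))d}$ at every fixed relative error that beats the constant predictor. The lower bound allows any continuous encoder and any decoder, and their ReLU architecture attains it. For a fixed dimension and population, the optimal width is $\Theta(\xi^{-1/2})$. The superexponential cost comes from the softmax denominator, and our analysis also applies to linear attention. At the standard temperature, a linear readout needs $\exp(d^{1-o(1)})$ features, although a ratio of two linear readouts needs only $\exp(O(\sqrt d\log d))$.

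## 1 Introduction

A critic for $N$ interchangeable agents should not depend on their order. A deep set achieves this by encoding each agent, adding the encodings and decoding the sum (Zaheer et al., 2017). A set transformer first lets the agents attend to one another (Lee et al., 2019). Zhang et al. (2022, Theorem 1) support the second choice with a separation: with sufficiently many agents, a ReLU deep set needs width $\Omega(e^{cd}\xi^{-1/4})$ to approximate self-attention within $\xi$.

This leaves the true cost open for two reasons. First, their target has range $Nd$, so a fixed error $\xi$ is a vanishing relative error for large $N$. Second, their proof counts the linear pieces of a shallow network, so it does not rule out a better encoder or decoder. In this paper we find the optimal width for the same target at constant relative error, and we show that neither a better encoder nor a better decoder changes its exponent.

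There are three obstacles. (i) The exponential kernel on the unit cube can be approximated with $e^{O(d)}$ features, and there are only $2^d$ Boolean queries. Neither kernel rank nor Boolean queries can therefore give a superexponential bound. (ii) An arbitrary decoder can exploit any difference between two pooled vectors, so we need two populations whose encodings agree exactly. (iii) A matching construction must be coarser than a grid that resolves every logit, since such a grid has about $d^d$ points.

We treat these obstacles in turn.

First, we show that the attention output, as a function of the query, cannot be approximated from a linear space of dimension below $d^{(1/2-o(1))d}$ (Proposition 1). Polynomially many keys suffice for this.

Second, we turn this into an exact collision. Every encoder of too small a dimension confuses two populations whose normalized attention values are close to $0$ and close to $1$ (Theorem 2).

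Finally, we build a ReLU deep set of matching width for every $N$ (Theorem 3), and we show that the correct accuracy exponent is $1/2$ (Theorem 4).

**Technical Novelties.** The proof of Proposition 1 averages a low-dimensional approximation over random affine maps and shows that the average is nearly band-limited. We apply this to a softmax encoding of the DNF formulas of Sherstov (2022). The argument is a continuous analogue of the passage from degree to rank in the pattern matrix method (Sherstov, 2011). The proof of Theorem 2 turns a signed measure into an exact collision with only $O(M)$ additional agents, where $M$ is the latent dimension. It iterates the bisection idea of Hobby and Rice (1965), in the manner of Stromquist and Woodall (1985).

**More Related Work.** Universality of deep sets requires latent dimension $N$ when $d=1$ (Wagstaff et al., 2022) and at least $d(N-1)$ in general (Syed et al., 2026). These proofs apply topological arguments to specially constructed targets that depend on $N$. Dimension $2Nd+1$ always suffices (Dym and Gortler, 2025; Amir et al., 2023). Zweig and Bruna (2022) prove a bound exponential in $\min\{d,\sqrt N\}$ for a constructed pairwise target, assuming complex inputs and analytic networks. Wang et al. (2023) show that width polynomial in $N$ and $d$ suffices without that assumption.

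For attention, Sanford et al. (2023) prove separations through communication complexity. Recent lower bounds concern nonnegative kernel features (Opazo, 2026), the rank of attention matrices (Sui et al., 2026) and streaming space (Chen et al., 2026). To our knowledge, no superexponential lower bound was known for approximating self-attention by deep sets.

## 2 Preliminaries

**Notation.** We write $\mathbb 1$ for an all-ones vector, $|\cdot|$ for the Euclidean norm and $\mathrm{SM}$ for the row-wise softmax. Distances between functions are uniform unless stated otherwise. The Fourier transform is $\hat g(\omega)=\int g(z)e^{-2\pi i\langle\omega,z\rangle}dz$, and functions on a cube are extended by zero.

**Attention Mechanism.** Let $X\in[0,1]^{N\times d}$ have rows $x_1,\dots,x_N$, one per agent. For a logit scale $\beta\ge1$ and $w\in[0,1]^d$, set
$$f_w(X)=\frac1{Nd}\,\mathbb 1^\top\mathrm{SM}\Big(\frac\beta dXX^\top\Big)Xw\in[0,1],\qquad f=f_{\mathbb 1}.$$
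The target class of Zhang et al. is $\{Nd\,f_w\}$ with $\beta=d$, so our error $\varepsilon$ is their error $\xi=\varepsilon Nd$. The usual scaling of logits by $d^{-1/2}$ is $\beta=\sqrt d$. The constant $1/2$ has error $1/2$, so we take $\varepsilon<1/2$.

**Deep Sets.** A deep set of latent dimension $M\ge1$ is a function $g(X)=\rho(\sum_i\phi(x_i))$, where $\phi:[0,1]^d\to\mathbb R^M$ is continuous and $\rho$ is arbitrary. Both maps may depend on $N$. The class $\mathcal N(W)$ of Zhang et al. restricts $\phi$ and $\rho$ to ReLU networks with one hidden layer, with $M$ and both hidden widths at most $W$.

Let $M^*$ be the least latent dimension with which every $f_w$ can be approximated within $\varepsilon$. Let $W^*$ be the least $W$ for which $\mathcal N(W)$ does so. Then $M^*\le W^*$.

## 3 Provable Cost of Relational Reasoning for Deep Sets

### 3.1 The Optimal Width

**Theorem 1.** Fix $\varepsilon\in(0,1/2)$ and $a>0$. Let $\beta=d^a$ and $d\to\infty$.

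1. If $a>1/2$ and $N\ge d^{(a-1/2)d}$, then $M^*$ and $W^*$ are both $d^{(a-1/2+o(1))d}$.
2. If $a\le1/2$ and $N\ge e^{\beta^2}$, then $M^*$ and $W^*$ are both $\exp(\beta^{2+o(1)})$.

The case $a=1$ replaces the factor $e^{cd}$ of Zhang et al. by $d^{(1/2+o(1))d}$ and shows that this is optimal. The exponent does not depend on $\varepsilon$: error $0.49$ and error $0.01$ have the same leading cost. Theorem 1 follows from the next two theorems.

### 3.2 Lower Bound for Arbitrary Encoders

Let $\mathcal H(p,\Lambda,K)$ consist of the functions on $[0,1]^p$ of the form
$$h(u)=\frac{\sum_{k=1}^Kv_ke^{\langle a_k,u\rangle+b_k}}{\sum_{k=1}^Ke^{\langle a_k,u\rangle+b_k}},\qquad v_k\in\{0,1\},\quad\|a_k\|_\infty\le\frac\Lambda p,\quad|b_k|\le\Lambda.$$

**Proposition 1.** For $\eta,\delta\in(0,1/2)$ there is $C_0$ such that the following holds for all $p\ge C_0$ and $\Lambda\ge\sqrt p$, with some $K\le p^{C_0}$. If every member of $\mathcal H(p,\Lambda,K)$ is within $1/2-\eta$ of a linear space $V\subset C([0,1]^p)$, then
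$$\dim V\ge\big(\Lambda^{1-\delta}/\sqrt p\big)^p.$$

These functions can be realized inside self-attention, which gives the following result.

**Theorem 2.** For $\varepsilon,\delta\in(0,1/2)$ there is $C$ with the following property. Put
$$p=\Big\lfloor\min\big\{(1-\delta)d,\ \beta^{2-2\delta}/4\big\}\Big\rfloor,\qquad R=\big(\beta^{1-\delta}/\sqrt p\big)^p,$$
and assume $p\ge C$.

**(a)** Let $N$ be arbitrary and $M<\min\{N,R\}/C$. For every continuous $\phi:[0,1]^d\to\mathbb R^M$ there are $X,X'\in[0,1]^{N\times d}$ with
$$\sum_i\phi(x_i)=\sum_i\phi(x_i')\qquad\text{and}\qquad f(X)-f(X')>2\varepsilon.$$
In particular, $M^*\ge\min\{N,R\}/C$.

**(b)** Let $N\ge p^C$. Suppose that $g=g_0+\sum_{k=1}^Wg_k\mathrm{ReLU}(\ell_k(X))$ is within $\varepsilon$ of $f$, where each $\ell_k$ is an affine function of $\sum_i\phi(x_i)$ and $\phi$ is continuous. Then
$$W(1+\Gamma)\ge R/C,\qquad\text{where }\Gamma=\sum_{k=1}^W|g_k|\sup_X|\ell_k(X)|.$$

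For $\beta=d$, part (a) shows that the latent dimension grows linearly with the population until $N$ reaches $d^{(1/2-o(1))d}$. In this range the universal bound $2Nd+1$ is tight up to a factor $O(d)$. That bound also explains why Theorem 1 needs a large population.

Part (b) needs only $d^{O(1)}$ agents. If all weights of $g\in\mathcal N(W)$ are bounded by $B\ge1$, then $\Gamma=O(NdW^3B^4)$. For $\beta=d$ we get $WB\ge d^{\Omega(d)}$ on inputs of polynomial size.

### 3.3 Population-independent Upper Bound

**Theorem 3.** For $\varepsilon\in(0,1/2)$ there are $C_1,C_2$ such that, for all $N,d$ and $\beta\ge1$,
$$W^*\le\binom d{\bar p}\bigg(\frac{C_2\,\beta\log(2\beta d)}{\sqrt{\bar p}}\bigg)^{\bar p+1},\qquad\bar p=\min\{d,\lceil C_1\beta^2\rceil\}.$$

The construction rounds each query at random, as in sketches for inner products (Alon and Klartag, 2017). The rounding errors largely cancel within each logit, so a mesh of order $d^{-1/2}$ suffices when $\beta=d$.

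### 3.4 Dependence on the Accuracy

**Theorem 4.** For all $N\ge2$, $d\ge1$ and $\beta\ge1$, we have $W^*\ge(128\varepsilon)^{-1/2}-1$. For fixed $N,d,\beta$, we have $W^*=O(\varepsilon^{-1/2})$ as $\varepsilon\to0$.

The lower bound quantifies the observation of Amir et al. (2023) that piecewise linear encoders are not injective on multisets. In the units of Zhang et al., it reads $W^*\ge\sqrt{Nd/(128\xi)}-1$. At fixed absolute error the width thus diverges with $N$ even when $d=1$, which is why Theorem 1 uses relative error.

## 4 Applications to Linear Attention and Offline MARL

### 4.1 Linear Attention without a Denominator

A linear readout compresses the keys and values into a state $S$ and answers a query $x$ with $\langle\varphi(x),S\rangle$. We allow any rule for computing the state.

**Corollary 1.** In the setting of Theorem 2, let $\varphi:[0,1]^d\to\mathbb R^D$ be continuous. Suppose that every list of at most $p^C$ keys $y_k\in[0,1]^d$ and values $v_k\in\{0,1\}$ admits a state $S\in\mathbb R^D$ with
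$$\sup_{x\in[0,1]^d}\bigg|\langle\varphi(x),S\rangle-\frac{\sum_kv_ke^{\beta\langle x,y_k\rangle/d}}{\sum_ke^{\beta\langle x,y_k\rangle/d}}\bigg|\le\varepsilon.$$
Then $D\ge R$.

A ratio of two linear readouts is much cheaper, by the standard polynomial method (Alman and Song, 2023). The Taylor polynomial of $e^t$ of degree $k=\lceil\beta/\varepsilon\rceil$ has relative error $\Pr[\mathrm{Poisson}(t)>k]\le\varepsilon$ on $[0,\beta]$. By (E.1) below, $\binom{d+k}k$ monomials therefore suffice. The feature counts compare as follows.

| Logit scale | Necessary for a linear readout | Sufficient for a ratio |
|---|---|---|
| $\beta=d$ | $d^{(1/2-o(1))d}$ | $e^{O(d)}$ |
| $\beta=\sqrt d$ | $\exp(d^{1-o(1)})$ | $\exp(O(\sqrt d\log d))$ |

For $\beta=d$, a second round of pooling gives the same saving. One pools the $e^{O(d)}$ monomials of degree at most $k+1$, lets each agent form its own ratio, and pools the ratios.

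### 4.2 Realizability of Deep Set Critics

Consider the single-state cooperative game in which agent $i$ plays $x_i\in[0,1]^d$, the reward is $f(X)$ and the discount factor is $\gamma$. Let $\Pi$ consist of the policies that play a uniformly random row permutation of some fixed $X$. The Bellman operator is $\mathcal T^\pi g=f+\gamma\mathbb E_\pi g$.

**Corollary 2.** In the setting of Theorem 2, every deep set $g$ of latent dimension below $\min\{N,R\}/C$ satisfies $\sup_{\mu\in\Pi}\mathbb E_\mu[(g-\mathcal T^\pi g)^2]>\varepsilon^2$ for all $\pi\in\Pi$.

The left side is the quantity that defines the realizability error $\varepsilon_{\mathcal F}$ in the model-free analysis of Zhang et al. For such critics, the term $\sqrt{\varepsilon_{\mathcal F}}/(1-\gamma)$ is a constant fraction of the range of values, although every action-value function is one attention layer plus a constant.

## 5 Concluding Remarks

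We have found the optimal exponents in both the dimension and the accuracy for simulating self-attention by a deep set. All our bounds concern uniform approximation, and particular input distributions can be easier. Two questions remain open: whether the factor $1+\Gamma$ in Theorem 2(b) can be removed for polynomial populations, and whether $M^*\ge(c\sqrt d)^d$ for some constant $c>0$ when $\beta=d$ and $N$ is large.

# Supplementary Materials

## A Cited Results

**Fact 1** (Sherstov, 2022, Theorem 1.2). Fix $\theta>0$. For each $m$ there is a DNF formula on $m$ variables, with $m^{O(1)}$ terms of $O(1)$ literals each, such that any polynomial within $1/2-1/m$ of it on $\{0,1\}^m$ has degree $\Omega(m^{1-\theta})$.

**Fact 2** (Ball, 1986). If $U$ is uniform on $[-1/2,1/2]^m$ and $|\omega|=1$, then $\langle\omega,U\rangle$ has density at most $\sqrt2$.

**Fact 3** (Bernstein; see Boas, 1954). An entire function $F$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|F^{(k)}|\le\tau^k\sup_{\mathbb R}|F|$.

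**Fact 4** (Hoeffding, 1963). Let $Y$ be a sum of $p$ variables, each confined to an interval of length $s$. If they are independent, or are sampled without replacement from a finite list, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2ps^2/8}$.

**Fact 5** (Weyl, 1939; Schwarz, 1975). Every smooth function on $\mathbb R^{N\times d}$ that is invariant under row permutations is a smooth function of the power sums $\sum_ix_i^\alpha$ of total degree at most $N$.

## B Proof of Theorem 1

Let $a>1/2$. For small $\delta$ and large $d$, Theorem 2 has $p=\lfloor(1-\delta)d\rfloor$ and
$$\log R=(1-\delta+o(1))\big(a(1-\delta)-\tfrac12\big)d\log d,$$
so $N\ge R$. Theorem 3 has $\bar p=d$ and gives $\log W^*\le(a-\frac12+o(1))d\log d$.

Let $a\le1/2$. Then $p=\lfloor\beta^{2-2\delta}/4\rfloor$ and $\min\{N,R\}\ge2^p$. Theorem 3 has $\bar p=\Theta(\beta^2)$ and gives $\log W^*=O(\beta^2\log d)$.

In both cases, use $M^*\le W^*$ and let $\delta\to0$. ∎

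## C Proof of Theorem 2

We first embed $\mathcal H$ in self-attention and then derive the two parts.

Set $\eta=\min\{(1-2\varepsilon)/20,\delta/2\}$. The embedding uses only that $p\le(1-\delta)d$, that $2\sqrt p\le\beta^{1-\delta}$, and that $p$ is large in terms of $\varepsilon,\delta$. These conditions make $d$ and $\beta$ large as well.

**Step 1: Realize $\mathcal H$ inside the unit cube.**

Put
$$q=\lfloor\eta d\rfloor,\qquad r=\lfloor(1-\delta)d/p\rfloor,\qquad\sigma=q/20,\qquad\Lambda=\eta\beta\sigma/d.$$
Since $\Lambda\ge\eta^2\beta/40$, we have $\Lambda^{1-\delta/2}\ge\beta^{1-\delta}$. Proposition 1 with $\delta/2$ supplies $K\le p^{C_0}$ such that, for $\mathcal H=\mathcal H(p,\Lambda,K)$,
$$\sup_{h\in\mathcal H}\mathrm{dist}(h,V)\le\tfrac12-\eta\quad\Longrightarrow\quad\dim V\ge R.\tag{C.1}$$

Split the $d$ coordinates into $p$ groups of size $r$, a block $I'$ of size $q$, and a remaining block $I$. Then $pr\ge d/4\ge q$ and $|I|\ge(\delta-\eta)d\ge q$.

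For $u\in[0,1]^p$ with coordinate mean $\bar u$, we define a query $x(u)$. For a triple $(a,b,v)$ allowed in $\mathcal H$, we put $\alpha=\eta+(1-2\eta)v$ and define a key $y$. Their entries are:

| | Group $j$ | Block $I$ | Block $I'$ |
|---|---|---|---|
| $x(u)$ | $\sigma u_j/(pr)$ | $\sigma(1-\bar u)/\lvert I\rvert$ | $1/2$ |
| $y$ | $\alpha+\eta pa_j/\Lambda$ | $\alpha$ | $(9-\alpha+\eta b/\Lambda)/10$ |

All entries lie in $[0,1]$. The entries of $x(u)$ outside $I'$ sum to $\sigma$, so $\alpha$ cancels from the logit:
$$\frac\beta d\langle x(u),y\rangle=\langle a,u\rangle+b+\frac{9\beta\sigma}d.\tag{C.2}$$
The entries of $y$ are within $2\eta$ of $v$ outside $I'$, and are at least $0.8$ on $I'$. Hence
$$|\langle\mathbb 1,y\rangle/d-v|\le3\eta,\qquad\langle x(u),y\rangle\ge0.4q,\qquad\langle x(u),x(u')\rangle\le\sigma+q/4=0.3q.$$

Suppose $K\le\eta N$. Given $h\in\mathcal H$, include each of its $K$ keys $\lceil\eta N/K\rceil$ times. This fills between $\eta N$ and $2\eta N$ rows. Fill the other $n$ rows with queries $x(u_1),\dots,x(u_n)$. Note that $n$ does not depend on $h$.

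A query gives the query rows total attention at most $\eta^{-1}e^{-\beta q/(10d)}\le\eta$. By (C.2), its attention conditioned on the key rows is the softmax distribution that defines $h$. Thus
$$\text{the output of row }x(u_i)\text{ is within }4\eta\text{ of }h(u_i).\tag{C.3}$$
Here the output of a row is its attention-weighted average of the numbers $\langle\mathbb 1,x_j\rangle/d$. All outputs lie in $[0,1]$, and $f$ is their mean.

**Step 2: Produce an exact collision.**

**Lemma 1.** Let $\psi:[0,1]^p\to\mathbb R^M$ and $h:[0,1]^p\to[0,1]$ be continuous. Suppose that $h$ has distance more than $1/2-\eta>0$ from $\mathrm{span}\{1,\psi_1,\dots,\psi_M\}$. For every $n\ge2M+2$ there are points $u_i,u_i'$ with
$$\sum_{i=1}^n\psi(u_i)=\sum_{i=1}^n\psi(u_i'),\qquad\sum_{i=1}^n\big(h(u_i)-h(u_i')\big)\ge(1-2\eta)n-(5M+6).$$

The lemma is proved in Appendix H.

In part (a) we have $N>C$. Replace $p$ by $\min\{p,\lceil\log_2N\rceil\}$, which is still large. This leaves $\min\{N,R\}$ unchanged, because $R\ge2^p$ both before and after the replacement. Now $N\ge2^{p-1}$, so $K\le\eta N$. For large $C$ we also have $M+1<R$ and $5M+6\le\eta N$.

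Let $\psi(u)=\phi(x(u))$. By (C.1), some $h\in\mathcal H$ satisfies the hypothesis of Lemma 1. Form $X$ and $X'$ from the keys of $h$ and the two lists of queries. Their pooled encodings agree. By (C.3), $f(X)$ is within $6\eta$ of $N^{-1}\sum_ih(u_i)$, and likewise for $X'$. Therefore
$$f(X)-f(X')\ge(1-2\eta)^2-\eta-12\eta\ge1-17\eta>2\varepsilon.$$

**Step 3: Treat shallow decoders with few agents.**

In part (b), keep the original $p$. The assumption $N\ge p^C$ gives $K\le\eta N$. Let $X_{h,u}$ consist of the keys of $h$ and $n$ copies of $x(u)$. By (C.3), $|g(X_{h,u})-h(u)|\le\varepsilon+6\eta$.

Put $s_k=\sup_X|\ell_k(X)|$ and discard the units with $s_k=0$. Since pooling is additive,
$$\ell_k(X_{h,u})=\psi_k(u)+c_k(h),\qquad c_k(h)=\ell_k(X_{h,0})\in[-s_k,s_k],$$
where $\psi_k$ is continuous and does not depend on $h$.

Round $c_k(h)$ toward zero to a multiple of $\eta s_k/\Gamma$. This changes $g$ by at most $\eta$ and leaves at most $2\Gamma/\eta+1$ possible functions of $u$ for each unit. Every $h$ is thus within $\varepsilon+7\eta\le1/2-\eta$ of a single space of dimension at most $1+W(2\Gamma/\eta+1)$. Now apply (C.1). ∎

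## D Proof of Proposition 1

We encode a hard DNF formula by a softmax and average its approximations from $V$. If $V$ is too small, the average has almost no high frequencies, and its Taylor polynomial contradicts Fact 1.

Put $\theta=\delta/10$ and $m=\lfloor\theta p\rfloor$. Throughout, $p$ is large in terms of $\eta,\delta$. Suppose that $D=\dim V<(\Lambda^{1-\delta}/\sqrt p)^p$.

**Step 1: Encode the formula.**

Let $\Phi$ be the formula of Fact 1, with $T$ terms of at most $k_0$ literals. Let $\ell_t(z)$ be the affine function that counts the violated literals of term $t$ on Boolean inputs. Set $\Delta=2\log(8T/\eta)$ and
$$H(z)=\frac{\sum_te^{\Delta(1/2-\ell_t(z))}}{1+\sum_te^{\Delta(1/2-\ell_t(z))}},\qquad z\in\mathbb R^m.$$
If $\Phi(z)=1$, then $1-H(z)\le e^{-\Delta/2}$. If $\Phi(z)=0$, then $H(z)\le Te^{-\Delta/2}$. So $|H-\Phi|\le\eta/8$ on $\{0,1\}^m$.

Let $\kappa=\Lambda/(4\Delta k_0p)$ and $Q=[-2\kappa p,2\kappa p]^m$. We have $\kappa p\ge1$, because $\Lambda\ge\sqrt p$ and $\Delta=O(\log p)$. Also $\mathrm{vol}(Q)\le\Lambda^m$.

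For $A\in[-\kappa,\kappa]^{m\times p}$ and $b\in Q$, the function $u\mapsto H(Au+b)$ belongs to $\mathcal H(p,\Lambda,T+1)$. Indeed, the coefficients of $u$ in each logit are at most $\Delta k_0\kappa\le\Lambda/p$ in absolute value. The constant terms are at most $\Delta k_0(3/2+2\kappa p)\le\Lambda$ in absolute value. We take $K=T+1$.

**Step 2: Average the approximations.**

By uniform continuity in $(A,b)$, there is a Borel choice of $g_{A,b}\in V$, taking finitely many values, with
$$\sup_u|g_{A,b}(u)-H(Au+b)|\le\tfrac12-\tfrac{7\eta}8.$$
Set $g_{A,b}=0$ for $b\notin Q$. Then $|g_{A,b}|\le3/2$ in all cases. With $A$ and $u$ independent and uniform on their cubes, define
$$G(z)=\mathbb E\,g_{A,\,z-Au}(u).$$
This function has compact support and satisfies $|G|\le3/2$. For $z\in[0,1]^m$ we always have $z-Au\in Q$. Hence
$$|G-H|\le\tfrac12-\tfrac{7\eta}8\quad\text{on }[0,1]^m.\tag{D.1}$$

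**Step 3: Bound the high frequencies.**

Substituting $b=z-Au$ gives
$$\hat G(\omega)=\mathbb E_A\int_Qe^{-2\pi i\langle\omega,b\rangle}\,\hat g_{A,b}(A^\top\omega)\,db.$$
Let $e_1,\dots,e_D$ be an orthonormal basis of $V$ in $L^2([0,1]^p)$, and put $\Theta=(\sum_j|\hat e_j|^2)^{1/2}$. Cauchy–Schwarz gives $|\hat g_{A,b}|\le\frac32\Theta$, and Plancherel's theorem gives $\int\Theta^2=D$. The envelope $\Theta$ does not depend on $A$ or $b$.

The $p$ coordinates of $A^\top\omega$ are independent. By Fact 2, each has density at most $1/(\kappa|\omega|)$. Therefore
$$|\hat G(\omega)|\le\tfrac32\Lambda^m\big(\mathbb E\,\Theta(A^\top\omega)^2\big)^{1/2}\le\tfrac32\Lambda^m\sqrt D\,(\kappa|\omega|)^{-p/2}.$$

Set $B=p^{1/2-2\theta}$. The unit sphere has area less than $34$ in every dimension, and $p/2-m\ge p/4$. Integrating in polar coordinates,
$$\int_{|\omega|>B}|\hat G|\le\frac{204}p\,\sqrt D\,(\Lambda B)^m(\kappa B)^{-p/2}.\tag{D.2}$$
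Since $B\le\sqrt p\le\Lambda$ and $4\Delta k_0\le p^\theta$, we have
$$(\Lambda B)^{2m}\le\Lambda^{4\theta p},\qquad\kappa B\ge\Lambda p^{-1/2-3\theta}\ge\Lambda^{1-6\theta}/\sqrt p.$$
Our assumption on $D$ thus gives $D(\Lambda B)^{2m}\le(\kappa B)^p$. So the right side of (D.2) is at most $204/p\le\eta/8$.

Define the real analytic function
$$G_0(z)=\int_{|\omega|\le B}\hat G(\omega)e^{2\pi i\langle\omega,z\rangle}d\omega.$$
Fourier inversion gives $|G-G_0|\le\eta/8$ almost everywhere. By (D.1) and the continuity of $G_0$ and $H$,
$$|G_0|\le2\ \text{ on }\mathbb R^m,\qquad|G_0-H|\le\tfrac12-\tfrac{3\eta}4\ \text{ on }[0,1]^m.$$

**Step 4: Extract a polynomial.**

For $z\in\{0,1\}^m$, the function $t\mapsto G_0(tz)$ is entire of exponential type at most $\tau=2\pi B\sqrt m$. Let $k=\lceil2e\tau\rceil$, and let $P$ be the Taylor polynomial of $G_0$ at $0$ of total degree $k-1$. Fact 3 gives
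$$|P(z)-G_0(z)|\le2\tau^k/k!\le2^{1-k}\le\eta/8.$$
Thus $|P-\Phi|\le1/2-\eta/2$ on $\{0,1\}^m$. But $\deg P=O(p^{1-2\theta})=o(m^{1-\theta})$, which contradicts Fact 1. ∎

## E Proof of Theorem 3

We round the queries at random, compute the rounding probabilities in the encoder, and perform the divisions in the decoder.

Let $\eta=1/\lceil10/\varepsilon\rceil$ and $C_1=\eta^{-2}$, and write $p=\bar p$. Put $L=\max\{4,\lceil2\beta/(\eta\sqrt p)\rceil\}$. Implied constants depend only on $\varepsilon$. With $v(y)=\langle w,y\rangle/d$, define
$$h_X(z)=\frac{\sum_ie^{\langle z,x_i\rangle}v(x_i)}{\sum_ie^{\langle z,x_i\rangle}},\qquad\text{so that}\qquad f_w(X)=\frac1N\sum_ih_X(\beta x_i/d).$$
We use the following stability bound. If $\pi$ is a probability vector, $v_i\in[0,1]$, $r_i>0$ and $\bar v=\sum_i\pi_ir_iv_i/\sum_i\pi_ir_i$, then
$$\Big|\sum_i\pi_iv_i-\bar v\Big|=\Big|\sum_i\pi_i(1-r_i)(v_i-\bar v)\Big|\le\sum_i\pi_i|r_i-1|.\tag{E.1}$$

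**Step 1: Round the queries.**

Let $F(t)=\sin(2\pi Lt)/(8L\sin(\pi t/4))$ and $r=\lceil\log_4(8Ld/\eta)\rceil$. Let $\zeta_1,\dots,\zeta_d$ be independent, with density proportional to $F^{2r}$ on $[-2,2)$. This density is an even trigonometric polynomial of period $4$ and degree at most $n=8Lr$.

We have $|F|\le1/4$ for $1/L\le|t|\le2$, and $F\ge1/2$ for $|t|\le1/(4L)$. Hence $\Pr[|\zeta_j|>1/L]\le8L\cdot4^{-r}\le\eta/d$.

Given $x\in\mathbb R^d$, round each $x_j+\zeta_j$ independently and without bias to an adjacent multiple of $1/L$. Reduce the result modulo $4$ to $\tilde x_j\in[-2,2)$. Draw an independent uniform $p$-subset $S$ of the coordinates, and set $Z_j=(\beta/p)\tilde x_j$ for $j\in S$ and $Z_j=0$ otherwise.

The vector $Z$ lies in a fixed set $\mathcal Z$ of size at most $\binom dp(4L)^p$, and $\|Z\|_1\le2\beta$. Write $\chi_z(x)=\Pr[Z=z]$.

Fix $x,y\in[0,1]^d$ and condition on the event that all $|\zeta_j|\le1/L$, which has probability at least $1-\eta$. The reduction modulo $4$ then has no effect, and the errors $\tilde x_j-x_j$ are independent, centered and bounded by $2/L$. The logit error is
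$$Y=\langle Z-\beta x/d,\,y\rangle=\frac\beta p\sum_{j\in S}(\tilde x_j-x_j)y_j+\Big(\frac\beta p\sum_{j\in S}x_jy_j-\frac\beta d\langle x,y\rangle\Big).$$
Apply Fact 4 to the first term given $S$, and then to the second term, which vanishes when $p=d$. This gives $\mathbb Ee^{tY}\le e^{t^2\eta^2}$. Since $\mathbb EY=0$,
$$\mathbb E(e^Y-1)^2\le e^{4\eta^2}-1\le9\eta^2.$$
Applying (E.1) and removing the conditioning, we obtain for all $X$ and $x\in[0,1]^d$
$$\Big|\sum_z\chi_z(x)h_X(z)-h_X(\beta x/d)\Big|\le4\eta.\tag{E.2}$$

**Step 2: Build the encoder.**

As a function of $x_j$, the probability of a given value of $\tilde x_j$ is the convolution of the noise density with a periodic hat function. Therefore
$$\chi_z(x)=\sum_{k\in\mathcal K}\gamma_{z,k}e^{i\pi\langle k,x\rangle/2},$$
where $\mathcal K$ consists of the integer vectors with at most $p$ nonzero entries, all in $[-n,n]$.

We replace these waves by piecewise linear ones, a device also used by Daubechies et al. (2022). Let $E_J(t)$ be the piecewise linear interpolant of $e^{it}$ at the multiples of $2\pi/J$. Its Fourier series is
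$$E_J(t)=\sum_{l\equiv1\ (\mathrm{mod}\ J)}c_le^{ilt},\qquad c_l=\Big(\frac{\sin(\pi l/J)}{\pi l/J}\Big)^2.$$
The $c_l$ are nonnegative and sum to $E_J(0)=1$. With $J=1/\eta$ we have $c_1\ge1-\eta$. Define
$$\tilde\chi_z(x)=\sum_{k\in\mathcal K}\gamma_{z,k}E_J(\pi\langle k,x\rangle/2)=\sum_lc_l\,\chi_z(lx).$$
The first expression shows that one hidden layer of $O(pn|\mathcal K|)$ ReLUs computes all the $\tilde\chi_z$ on the cube. The second shows that $(\tilde\chi_z(x))_z$ is a probability vector within total variation $\eta$ of $(\chi_z(x))_z$. Thus (E.2) holds for $\tilde\chi$ with error $5\eta$.

Let $\mathrm{Exp}$ be the piecewise linear interpolant of the exponential with mesh $\eta$, so that $e^t\le\mathrm{Exp}(t)\le(1+\eta^2)e^t$. For each $z\in\mathcal Z$, use $O(\beta)$ more ReLUs to compute
$$b_z(y)=\mathrm{Exp}(\langle z,y\rangle),\qquad a_z(y)=\frac{\mathrm{Exp}(\langle z,y\rangle+\eta v(y))-b_z(y)}\eta.$$
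Then $|a_z(y)-e^{\langle z,y\rangle}v(y)|\le3\eta e^{\langle z,y\rangle}$. The pooled features are
$$P_z=\frac1N\sum_i\tilde\chi_z(x_i),\qquad A_z=\sum_ia_z(x_i),\qquad B_z=\sum_ib_z(x_i).$$
The $P_z$ form a probability vector, and
$$\Big|f_w(X)-\sum_zP_zh_X(z)\Big|\le5\eta,\qquad\Big|\frac{A_z}{B_z}-h_X(z)\Big|\le4\eta,\qquad B_z\ge e^{-2\beta}.$$

**Step 3: Build the decoder.**

Put $\lambda=e^{2\beta}/\eta$. For $t\in\{\eta,2\eta,\dots,1\}$, let
$$U_{z,t}=\mathrm{ReLU}\big(\lambda(A_z-tB_z)+P_z\big)-\mathrm{ReLU}\big(\lambda(A_z-tB_z)\big).$$
This lies in $[0,P_z]$. It equals $P_z$ if $A_z/B_z\ge t$, and it equals $0$ if $A_z/B_z\le t-\eta$. Hence $\eta\sum_tU_{z,t}$ is within $5\eta P_z$ of $P_zh_X(z)$. The network $g=\eta\sum_{z,t}U_{z,t}$ therefore has error at most $10\eta\le\varepsilon$.

Since $\beta\le pn$, all three widths are $O\big(p\binom dp(2n+1)^{p+1}\big)$. Finally, $n=O(\beta\log(2\beta d)/\sqrt p)$ and $p\le2^p$, which gives the stated bound. ∎

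## F Proof of Theorem 4

**Step 1: Prove the lower bound.**

For $g\in\mathcal N(W)$, the map $t\mapsto\phi(t\mathbb 1)$ has at most $W$ breakpoints. It is therefore affine on some $[c-s,c+s]\subset[1/2,1]$ with $s=1/(4W+4)$.

Let all rows of $X$ equal $c\mathbb 1$. Let $X'$ have $k=\lfloor N/2\rfloor$ rows at each of $(c\pm s)\mathbb 1$, and one row at $c\mathbb 1$ if $N$ is odd. The pooled encodings agree, and $f(X)=c$. The output of a row $t\mathbb 1$ of $X'$ is
$$c+s\,\frac{2k\sinh(\beta ts)}{2k\cosh(\beta ts)+N-2k}\ge c+\tfrac23s\tanh(s/2)\ge c+\frac{s^2}4.$$
Thus $\varepsilon\ge s^2/8=1/(128(W+1)^2)$.

**Step 2: Prove the upper bound.**

We claim that $O(\varepsilon^{-1/2})$ ReLUs approximate any fixed smooth function on $\mathbb R^m$ within $O(\varepsilon)$ on a fixed compact set. Multiply the function by a smooth cutoff and periodize it. Its Fourier coefficients $\gamma_k$ then decay faster than any power of $|k|$.

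Put $\varepsilon_k=\varepsilon(1+|k|)^{-m-1}$. Drop the waves with $|\gamma_k|\le\varepsilon_k$. In each remaining wave, replace $e^{it}$ by $E_{J_k}(t)$, where $J_k=\lceil(|\gamma_k|/\varepsilon_k)^{1/2}\rceil$. This costs $O((1+|k|)J_k)$ units and causes error $O(|\gamma_k|/J_k^2)=O(\varepsilon_k)$. Summing over $k$ and taking real parts proves the claim.

By Fact 5 and linearity in $w$, we can write $f_w(X)=\sum_jw_j\rho_j(\sum_i\phi_0(x_i))$, with $\phi_0$ a vector of monomials and each $\rho_j$ smooth. Apply the claim to the coordinates of $\phi_0$, and to the $\rho_j$ on a ball whose interior contains all pooled vectors. The $\rho_j$ are Lipschitz on this ball, so the composed error is $O(\varepsilon)$ uniformly in $w$. Rescaling $\varepsilon$ finishes the proof. ∎

## G Proofs of the Corollaries

**Corollary 1.** Use the queries and keys of Appendix C with the values $v_k$. By (C.2), the attention output at $x(u)$ is exactly $h(u)$. So the span of the coordinates of $\varphi(x(u))$ approximates $\mathcal H$ within $\varepsilon\le1/2-\eta$, and (C.1) gives $D\ge R$. ∎

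**Corollary 2.** Take $X,X'$ from Theorem 2(a). Since $g(X)=g(X')$, the values of $g-\mathcal T^\pi g$ at these two points differ by more than $2\varepsilon$. One of them exceeds $\varepsilon$ in absolute value. Let $\mu$ be uniform over the row permutations of that point. ∎

## H Proof of Lemma 1

Let $\mathcal D_k$ be the set of sums $\sum_{i=1}^k(\psi(u_i)-\psi(u_i'))$. These sets are compact and increasing in $k$, and $\mathcal D_k+\mathcal D_l=\mathcal D_{k+l}$.

**Step 1: Show that $v\in\mathcal D_l$ implies $v/2\in\mathcal D_{\lfloor(l+M)/2\rfloor}$.**

Represent $v$ by $l$ pairs. During the time interval $[i-1,i]$, move the $i$th point along the segment from $u_i'$ to $u_i$. The change in the sum of the encodings is a continuous path $\gamma:[0,l]\to\mathbb R^M$ from $0$ to $v$.

For a unit vector $s\in\mathbb R^{M+1}$, put $t_0=0$ and $t_j=l(s_1^2+\dots+s_j^2)$. The map
$$s\mapsto\sum_{j=1}^{M+1}\mathrm{sign}(s_j)\big(\gamma(t_j)-\gamma(t_{j-1})\big)$$
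is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, the intervals of each sign have total increment $v/2$.

The $t_j$ and the integers cut $[0,l]$ into at most $l+M$ pieces, each with increment in $\mathcal D_1$. One of the two signs has at most half of the pieces, which proves the claim.

**Step 2: Realize fractional combinations.**

Let $k=2M+2$ and $v_1,\dots,v_{M+2}\in\mathcal D_1$. We claim that $\sum_j\theta_jv_j\in\mathcal D_k$ for all $\theta_j\in[0,1)$.

For dyadic $\theta_j$, use induction on the number of binary digits. Write $\theta_j=(b_j+\theta_j')/2$ with $b_j\in\{0,1\}$, where $\theta_j'$ has one digit fewer. Then $\sum_j(b_j+\theta_j')v_j\in\mathcal D_{M+2+k}$. By Step 1, half of this vector lies in $\mathcal D_{(2M+2+k)/2}=\mathcal D_k$. Compactness extends the claim to all $\theta_j$.

**Step 3: Round a separating measure.**

The Hahn–Banach and Riesz theorems give a signed measure $\nu$ of total variation norm $1$ that annihilates $1,\psi_1,\dots,\psi_M$ and has $\int h\,d\nu>1/2-\eta$. Then $2\nu^+$ and $2\nu^-$ are probability measures. Their means of $\psi$ agree, and their means of $h$ differ by more than $1-2\eta$.

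By Carathéodory's theorem in $\mathbb R^{M+1}$, there are $M+2$ pairs $(u_j,u_j')$ and convex weights $\lambda_j$ such that, with $v_j=\psi(u_j)-\psi(u_j')$,
$$\sum_j\lambda_jv_j=0,\qquad\sum_j\lambda_j\big(h(u_j)-h(u_j')\big)>1-2\eta.$$
Take $\lfloor(n-k)\lambda_j\rfloor$ copies of pair $j$, and let $\theta_j$ be the fractional part of $(n-k)\lambda_j$. Add $k$ pairs that realize $\sum_j\theta_jv_j$, as Step 2 permits. Pad with pairs of identical points to reach $n$ pairs.

The differences of $\psi$ sum to $(n-k)\sum_j\lambda_jv_j=0$. The differences of $h$ sum to at least
$$(1-2\eta)(n-k)-(M+2)-k\ge(1-2\eta)n-(5M+6).\qquad∎$$
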